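\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace,hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar{\epsilon}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\AdaMP}{\textsc{AdaMP}\xspace}
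\newcommand{\head}[1]{\medskip\noindent\textbf{#1}:}
\allowdisplaybreaks

\begin{document}
\title{Adaptive Max-Plus Discretization for Reinforcement Learning\\ in Smooth Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax regret of episodic reinforcement learning in the standard model of stochastic control, where the next state is an unknown smooth function of the state, the action, and an unobserved noise variable with an arbitrary law. Let the dynamics and rewards be $\beta$-H\"older, $\beta\ge1$, on a state-action space of dimension $d$. For a fixed horizon and i.i.d.\ starting states, the minimax regret over $K$ episodes is
\[
K^{\frac{d+\beta}{d+2\beta}}+K^{\frac{d}{d+2}}
\]
up to logarithmic factors. For $\beta\le2$ the same rate holds with adversarial starting states. Value functions of such systems need not be differentiable, and the best guarantee previously available was the Lipschitz rate $K^{(d+1)/(d+2)}$. Smoothness can therefore reduce the sample complexity to the square root of its Lipschitz value, but no further. The term $K^{d/(d+2)}$ is unavoidable even for linear dynamics with multiplicative noise and known quadratic rewards.

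Our algorithm represents the $Q$-function as a maximum of concave caps, whose regions of activity form a partition that adapts to the kinks of the value function. It lowers one cap at a time using sequential tests with multilevel control variates. Its storage is sublinear and its running time is subquadratic in $K$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Many control problems in operations research and engineering have continuous states and actions, and their dynamics must be learned while the system runs. Reinforcement learning (RL) measures the cost of this learning by the \emph{regret}, the reward lost over $K$ episodes relative to an optimal policy. Without a parametric model, the usual route to a guarantee is discretization. If rewards and transitions are Lipschitz on a $d$-dimensional state-action space, then $Q$-learning on a fixed or adaptive partition has regret of order $K^{(d+1)/(d+2)}$, which is optimal for that class~\cite{song,sby19,cao}.

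Sinclair, Wang, Jain, Banerjee and Yu~\cite{swjby} brought adaptive discretization to model-based RL. Their exponent is worse than the model-free one. They ask on which problems a model pays off, and they suggest extending their analysis to additional structure. Perhaps the most common such structure is a \emph{smooth system equation}
\begin{equation}
\label{eq:system}
X_{h+1}=F_h(X_h,A_h,\xi_h),
\end{equation}
where $\xi_h$ is noise~\cite{bs}. For bandits, smoothness of order $\beta$ improves the regret to $K^{(d+\beta)/(d+2\beta)}$~\cite{lws}, which tends to $\sqrt K$ as $\beta$ grows. One may hope that smooth dynamics likewise remove the curse of dimensionality from RL.

Existing results support this hope when the noise is additive, or when it is rich enough to make every Bellman backup smooth. Neither holds for \eqref{eq:system} in general. The noise may be multiplicative, discrete, or absent in some directions. Maximizing over actions then creates kinks that the dynamics do not remove: the smooth reward $xa$ with $a\in[-1,1]$ already has value $|x|$. Hence the optimal $Q$-function need not be differentiable, however smooth the system is. To our knowledge, no worst-case bound better than the Lipschitz one was known for this model, even for infinitely differentiable systems.

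\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{rcccc}
\toprule
Algorithm & Starting states & Regret & Time & Space\\
\midrule
\AdaMP (any $\beta\ge1$) & i.i.d. & $K^{1-\frac1p}$ & $K^{2-\frac1p}$ & $K^{1-\frac1p}$\\
\AdaMP ($\beta=2$) & arbitrary & $K^{1-\frac2{d+4}}$ & $K^{2-\frac2{d+4}}$ & $K^{1-\frac2{d+4}}$\\
\textsc{AdaMB}~\cite{swjby} ($d_\S>2$) & arbitrary & $K^{1-\frac1{d+d_\S}}$ & $K^{1+\frac{d_\S}{d+d_\S}}$ & $K$\\
\textsc{Adaptive Q-Learning}~\cite{sby19} & arbitrary & $K^{1-\frac1{d+2}}$ & $K$ & $K^{1-\frac2{d+2}}$\\
\midrule
Lower bound (\cref{thm:lower}) & fixed & $K^{1-\frac1p}$ & & \\
\bottomrule
\end{tabular}
\caption{\em Guarantees for $\beta$-smooth systems with general noise, showing only the power of $K$. Here $d_\S$ is the dimension of the state space, $d$ is that of the state-action space, and $p=\max\{2+d/\beta,\,1+d/2\}$.}
\label{tab:comparison}
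\end{table}

\subsection{Our Contributions}

We settle the dependence on $K$ for every order of smoothness. With i.i.d.\ starting states, and a horizon long enough to steer the state, the minimax regret is, up to logarithmic factors,
\[
K^{1-1/p}=\begin{cases}
K^{\frac{d+\beta}{d+2\beta}} & \text{if } \beta(d-2)\le 2d,\\[2pt]
K^{\frac{d}{d+2}} & \text{if } \beta(d-2)\ge 2d,
\end{cases}
\qquad\text{where}\quad p=\max\Big\{2+\frac d\beta,\ 1+\frac d2\Big\}.
\]
Correspondingly, an $\alpha$-optimal policy takes about $\alpha^{-p}$ episodes to learn, against $\alpha^{-(d+2)}$ for Lipschitz problems. There are two regimes.

In the first regime, RL is as easy as a bandit problem of the same smoothness, although its value functions are not smooth. In particular, two derivatives halve the effective dimension. For $\beta\le2$ we prove this for adversarial starting states as well, which is the protocol of~\cite{swjby}.

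In the second regime, further smoothness is useless. The matching lower bound uses affine dynamics with random coefficients, box-constrained actions, and known quadratic rewards. Only the law of the coefficients is unknown. So the curse of dimensionality is already present in a linear-quadratic problem.

The upper bounds are attained by an explicit algorithm, \AdaMP (see \cref{tab:comparison}). It uses the fact that the kinks created by maximization all bend the same way. The $Q$-function is then within $\eps$ of a maximum of about $\eps^{-d/2}$ translates of one concave function. Our main technical result is that the heights of these translates can be learned online, at polylogarithmic regret each, on top of a regression problem for the smooth part of the backup. The algorithm exploits the model assumption but never estimates a transition kernel.

\subsection{Related Work}

We describe the closest results and the origins of the tools that we use.

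\head{Lipschitz RL} Model-free discretization is analyzed in~\cite{song,sby19,cao}, and model-based discretization or kernel smoothing in~\cite{swjby,domingues,sby23,long}. The bounds of~\cite{cao,sby23} depend on a zooming dimension. This helps when few state-action pairs are nearly optimal, but that dimension can equal $d$ for a smooth system.

\head{Smooth and Kernel MDPs} Maran, Metelli, Papini and Restelli~\cite{maran1,maran2} obtain higher-order rates when the Bellman optimality operator outputs smooth functions. Hu and Simchi-Levi~\cite{hu} determine the minimax regret when the transition density lies in a Sobolev space. These assumptions fail for \eqref{eq:system}, which need not have a density.

\head{Learning a System Equation} Regret bounds for nonlinear systems with additive noise appear in~\cite{osband,chowdhury,kakade}, where it suffices to learn the mean of the next state. Unconstrained linear-quadratic control with multiplicative noise depends on the noise only through two moments and can be learned at parametric rates~\cite{coppens}. Our lower bound shows that this fails once constraints and indefinite rewards are allowed. Wang, Blanchet and Glynn~\cite{wbg} study \eqref{eq:system} from a different angle, deriving fast rates for greedy policies from a given $Q$-estimator and margin conditions.

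\head{Max-Plus Methods} Semiconvexity of value functions is classical in optimal control~\cite{cannarsa}. So is their approximation by maxima of quadratics, including the count $\eps^{-d/2}$~\cite{fleming,akian,gaubert}. Max-plus bases have been used for planning in deterministic MDPs~\cite{berthier} and for offline fitted iteration~\cite{liuk}. Our \cref{lem:caps} belongs to this tradition. We are not aware of earlier regret bounds for such representations under exploration and noise.

\head{Other Techniques} Lowering an optimistic estimate only after sufficient evidence goes back to Delayed $Q$-learning~\cite{strehl}. Charging regret to a decreasing process follows~\cite{efroni,swjby}. We use reference value functions as control variates as in~\cite{sidford,zhang}, split across scales as in multilevel Monte Carlo~\cite{heinrich,giles}, and we fit each scale by local polynomial regression as in~\cite{lws,maran2}. The noise in our lower bound is a random coefficient regression model~\cite{beran}.

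\subsection{Outline of Paper}

\Cref{sec:prelim} defines the model and \cref{sec:algorithm} defines the algorithm. The theorems are stated in \cref{sec:main}, and \cref{sec:sketch} explains the argument. \Cref{sec:clean,sec:decomp,sec:counts} prove the components of the upper bounds, which are assembled in \cref{app:derivation}. \Cref{sec:lower} proves the lower bounds. The remaining appendices treat complexity and two technical lemmas.

\section{Preliminaries}
\label{sec:prelim}

\subsection{MDP and Policies}

Let $\S=[-1,1]^{d_\S}$ and $\A=[-1,1]^{d_\A}$ with $d_\S,d_\A\ge1$. Put $d=d_\S+d_\A$ and $\Z=\S\times\A$, and write $|\cdot|$ for the Euclidean norm. There are $K\ge3$ episodes of $H$ steps each. In step $h$ of episode $k$ the agent sees $X_h^k\in\S$ and plays $A_h^k\in\A$. Writing $Z_h^k=(X_h^k,A_h^k)$, it then observes a reward $R_h^k\in[0,1]$ with conditional mean $r_h(Z_h^k)$ and the next state
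\[
X_{h+1}^k=F_h(Z_h^k,\xi_h^k).
\]
The maps $F_h$ are measurable. The noise $\xi_h^k$ is a fresh copy of a random element $\xi_h$ of an arbitrary measurable space. The agent does not observe the noise, and it does not know $F_h$, $r_h$ or the law of $\xi_h$.

We consider two protocols for the starting states $X_1^k$. They are \emph{i.i.d.} if they are drawn independently from one unknown distribution; this includes a fixed starting state. They are \emph{arbitrary} if an adversary chooses each of them after seeing the previous episodes. In episode $k$ the agent follows a policy $\pi^k=(\pi_h^k)_{h\le H}$ chosen using the previous episodes.

\subsection{Value Function and Bellman Equations}

For a function $V$ of the state, its Bellman backup is
\[
\T_hV(z)=r_h(z)+\E\,V(F_h(z,\xi_h)).
\]
The value of a deterministic policy $\pi$ and the optimal values satisfy $V^\pi_{H+1}=V^\star_{H+1}=0$ and
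\[
V_h^\pi(x)=\T_hV_{h+1}^\pi(x,\pi_h(x)),\qquad Q_h^\star=\T_hV_{h+1}^\star,\qquad V_h^\star(x)=\max_{a\in\A}Q_h^\star(x,a).
\]
The regret is $R(K)=\sum_{k=1}^K\big(V_1^\star(X_1^k)-V_1^{\pi^k}(X_1^k)\big)$.

\subsection{Smoothness Assumptions}

Let $\beta\ge1$ and $n=\lceil\beta\rceil-1$. A function $f$ on $\RR^d$ is \emph{$(\beta,M)$-smooth} if it is $n$ times differentiable and, in operator norm,
\[
\|D^if(z)\|\le M\quad(1\le i\le n),\qquad \|D^nf(z)-D^nf(z')\|\le M|z-z'|^{\beta-n}.
\]
Such a function is $M$-Lipschitz, and it is $(2,M)$-smooth if $\beta\ge2$. If $P$ is its Taylor polynomial of degree $n$ at $z_0$, then
\begin{equation}
\label{eq:taylor}
|f(z)-P(z)|\le M|z-z_0|^\beta,\qquad
|f(z)-f(z_0)-Df(z_0)(z-z_0)|\le M|z-z_0|^{\min\{\beta,2\}},
\end{equation}
where we read $Df=0$ when $\beta=1$.

\begin{assumption}[Smooth System]
\label{ass:smooth}
There are known constants $\beta\ge1$ and $M\ge L_T\ge1$ such that, for every $h$ and every value of $\xi$, the following hold. The map $F_h(\cdot,\xi):\RR^d\to\RR^{d_\S}$ is $(\beta,M)$-smooth and $L_T$-Lipschitz, and it sends $\Z$ into $\S$. The mean reward $r_h:\RR^d\to[0,1]$ is $(\beta,M)$-smooth.
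\end{assumption}

Working on all of $\RR^d$ is a convenience. Functions given only on $\Z$ can be extended by a bounded linear operator~\cite{stein}, after an affine rescaling of the rewards and a change of the constants. Coupling two state-action pairs through the same noise shows that the transition kernel is $L_T$-Lipschitz in Wasserstein distance, so the bounds for Lipschitz RL apply. Define
\[
L_{H+1}=0,\qquad L_h=M+L_TL_{h+1},\qquad L=L_1 .
\]
By induction $V_h^\star$ is $L_h$-Lipschitz. We have $L\ge H$, and $L=MH$ when $L_T=1$.

Throughout, $\lesssim$ and $\tO(\cdot)$ hide factors $C(L\log K)^C$, where $C$ depends only on $d$, $\beta$ and $M$.

\section{Algorithm}
\label{sec:algorithm}

We call our algorithm \AdaMP, for \emph{Adaptive Max-Plus discretization}. It has an \emph{i.i.d.\ mode} and an \emph{arbitrary mode}, one for each protocol. The arbitrary mode is run only with $\beta\le2$. Pseudocode is given in \cref{alg:main}.

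\head{Parameters} Let $p=\max\{2+d/\beta,\,1+d/2\}$ and
\[
\eps=K^{-1/p},\qquad \beps=2ML\eps,\qquad \lambda=\max\{1,\eps^{1-2/\beta}\},\qquad N=(\lambda/\eps)^{d/2}.
\]
Our target regret is $K\eps$. We assume $\beps\le1$, since otherwise $R(K)\le HK\lesssim K\eps$ for any algorithm. The choice of $p$ gives
\begin{equation}
\label{eq:budget}
K\eps^2=\max\{\eps^{-d/\beta},\eps^{1-d/2}\},\qquad N=\max\{\eps^{-d/\beta},\eps^{-d/2}\}\le K\eps,\qquad N=K\eps^2\ \text{ if }\beta\le2 .
\end{equation}
Define curvatures by $\Lambda_{H+1}=0$ and $\Lambda_h=L_T^2\Lambda_{h+1}+3M(1+L_{h+1})\lambda$. Then $\max\{L_h,\lambda\}\le\Lambda_h\le3ML^3\lambda$ for $h\le H$. The remaining parameters are all $\tO(1)$, as is $1/\theta$:
\begin{gather*}
C_0=2Md^{(\beta+1)/2},\qquad m=\lceil\log_2K+6C_0\rceil,\qquad B=4Lm\sqrt d,\qquad J=\lceil\tfrac12\log_2(1/\eps)\rceil,\\
\theta=\frac1{40BH^2},\qquad \iota=\log\big(H(J+2)K^2\big),\qquad \Gamma=\iota/\theta .
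\end{gather*}

\head{Caps and the Adaptive Partition} Let $\omega_h$ be the Huber function
\begin{equation}
\label{eq:huber}
\omega_h(v)=\min_{w\in\RR^d}\Big\{\tfrac{\Lambda_h}2|w|^2+L_h|v-w|\Big\}
=\begin{cases}\frac{\Lambda_h}2|v|^2&|v|\le L_h/\Lambda_h,\\ L_h|v|-\frac{L_h^2}{2\Lambda_h}&\text{otherwise}.\end{cases}
\end{equation}
It is $L_h$-Lipschitz and has a $\Lambda_h$-Lipschitz gradient. Let $\Y_h$ be a grid in $[-2,2]^d$ that comes within distance $\sqrt{\lambda\eps}/\Lambda_h$ of every point of that cube. We can take $|\Y_h|\lesssim N$. The algorithm keeps a \emph{height} $c_h(y)$ for each $y\in\Y_h$, and we call $c_h(y)-\omega_h(\cdot-y)$ the \emph{cap} at $y$. With $c_h^k$ denoting the heights at the start of episode $k$, the estimates are $\Vb^k_{H+1}=0$ and
\begin{equation}
\label{eq:estimates}
\Qb_h^k(z)=\max_{y\in\Y_h}\{c_h^k(y)-\omega_h(z-y)\}\quad(z\in\RR^d),\qquad
\Vb_h^k(x)=\max_{a\in\A}\Qb_h^k(x,a)\quad(x\in\RR^{d_\S}).
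\end{equation}
The regions on which the individual caps attain the maximum partition $\Z$. Their boundaries move as the heights change, and many thin regions can collect along a kink.

Let $a(y)$ be the projection of the action coordinates of $y$ onto $\A$. In state $x$, the cap at $y$ is maximized by $a(y)$. The algorithm selects the index $y_h^k$ maximizing $c_h^k(y)-\omega_h((X_h^k,a(y))-y)$, with ties broken in a fixed order, and plays $a(y_h^k)$. Thus
\begin{equation}
\label{eq:active}
\Vb_h^k(X_h^k)=\Qb_h^k(Z_h^k)=c_h^k(y_h^k)-\omega_h(Z_h^k-y_h^k).
\end{equation}
The initial heights are $c_h^1(y)=2(H-h+1)+\min_{z\in\Z}\omega_h(z-y)\le B$. Heights only decrease, and they stay nonnegative. Hence on every sample path $\Vb_h^k$ is $L_h$-Lipschitz and nonincreasing in $k$, and
\begin{equation}
\label{eq:range}
-1\le\Vb_h^k\le2(H-h+1)\quad\text{on }\S .
\end{equation}
The lower bound holds because every $z\in\Z$ has a grid point $y$ with $\omega_h(z-y)\le\eps$.

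\head{Levels and References} The \emph{levels} are $j=j_0,\dots,J$, where $j_0=0$ in the i.i.d.\ mode and $j_0=J$ in the arbitrary mode. Level $j$ has scale $\eta_j=2^{-j}$, so that $\sqrt\eps/2<\eta_J\le\sqrt\eps$. It divides $\Z$ into $N_j\le(3/s_j)^d$ congruent cubes of side at most $s_j=\min\{\eta_j,\eps^{1/\beta}\}$. We keep one regression for each step, level and cube.

Step $h$ of episode $k$ uses a \emph{reference} $W_h^k=\Vb_{h+1}^{k_0}$, frozen at some episode $k_0\le k$.
\begin{itemize}
\item In the i.i.d.\ mode, the episodes are grouped into \emph{phases} $I_i=\{2^i,\dots,2^{i+1}-1\}\cap[K]$, and $k_0$ is the first episode of the current phase. All regressions are emptied when a phase starts.
\item In the arbitrary mode there is only one level, and each cube has its own reference for each step. Visits number $2^i,\dots,2^{i+1}-1$ to a cube form its $i$-th \emph{epoch}. Here $k_0$ is the first episode of the current epoch of the cube containing $Z_h^k$. The regression of a cube is emptied when one of its epochs starts.
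\end{itemize}
In both modes, all the samples held by a regression share one reference.

\head{Compute Targets} Fix $(h,k)$ and abbreviate $W=W_h^k$ and $X'=X_{h+1}^k$. The algorithm draws a fresh vector $G$, the sum of $m$ independent uniform points of $[-1,1]^{d_\S}$, and forms
\begin{gather*}
O_{j_0}=R_h^k+W(X'+\eta_{j_0}G),\qquad O_j=W(X'+\eta_jG)-W(X'+\eta_{j-1}G)\quad(j>j_0),\\
U_h^k=W(X'+\eta_JG)-\Vb_{h+1}^k(X').
\end{gather*}
These quantities split the usual one-step target:
\begin{equation}
\label{eq:split}
R_h^k+\Vb_{h+1}^k(X')=\sum_{j=j_0}^JO_j-U_h^k .
\end{equation}
Put $\sigma_{j_0}=1$ and $\sigma_j=\eta_j$ for $j>j_0$. Since $|G|\le m\sqrt d$, we have $|O_j|\le B\sigma_j$, $|\sum_jO_j|\le B$ and $|U_h^k|\le B$.

Each $O_j$ is regressed on polynomials. Let $D=(\lceil\beta\rceil m+1)^d$. On a cube, let $\varphi(z)\in\RR^D$ list the tensor Legendre polynomials of degree at most $\lceil\beta\rceil m$ in each variable, orthonormal for the uniform distribution on the cube and then divided by $D$. Suppose that the level-$j$ regression of the cube containing $Z_h^k$ holds $n$ earlier samples $(\varphi_s,O_{j,s})$. With $\varphi=\varphi(Z_h^k)$ and $\Sigma=I+\sum_s\varphi_s\varphi_s^\top$, set
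\begin{equation}
\label{eq:ridge}
\hat\mu_j=\varphi^\top\Sigma^{-1}\sum_s\varphi_sO_{j,s},\qquad
b_j=C_1\Big[L\eps+\big(BD\sqrt\iota\,\sigma_j+L\eps\sqrt n\big)\|\varphi\|_{\Sigma^{-1}}\Big].
\end{equation}
Here $C_1$ is a sufficiently large constant depending on $d,\beta,M$. Let $\bar\mu_h^k$ be $\sum_j(\hat\mu_j+b_j)$ clipped to $[-B,B]$. The \emph{target} is
\begin{equation}
\label{eq:target}
\tau_h^k=\bar\mu_h^k-U_h^k+\theta\,(U_h^k)^2+\beps,\qquad\text{and it satisfies }|\tau_h^k|\le4B .
\end{equation}

\head{Lower Caps} Each cap has a counter $S_h(y)$ that accumulates evidence that the cap is too high. The selected cap is tested for a decrease by the \emph{step size}
\begin{equation}
\label{eq:step}
\Delta_h^k=\begin{cases}\eps+\theta\big(c_h^{k_0}(y_h^k)-c_h^k(y_h^k)\big)&\text{in the i.i.d.\ mode},\\ \eps&\text{in the arbitrary mode}.\end{cases}
\end{equation}
Its counter is increased by
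\begin{equation}
\label{eq:increment}
\Xi_h^k=\Vb_h^k(X_h^k)-\Delta_h^k-\tau_h^k\le5B .
\end{equation}
If the counter reaches $\Gamma$, the test \emph{fires}: the height drops by $\Delta_h^k$ and the counter is reset. In the i.i.d.\ mode all counters are also reset when a phase starts. A \emph{run} of a cap is the set of episodes that select it between two consecutive resets of its counter, counting the start and the end of play as resets. The height and the step size are constant along a run.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State Set $c_h\gets c_h^1$ and $S_h\gets0$ for all $h$
\For{$k=1,\dots,K$}
  \If{in the i.i.d.\ mode and $k$ is a power of two}
     \State Freeze the references, empty all regressions, and reset all counters
  \EndIf
  \For{$h=1,\dots,H$}
     \State Observe $X_h^k$, select the highest cap $y=y_h^k$, and play $A_h^k=a(y)$
     \If{in the arbitrary mode and this visit starts an epoch of the cube containing $Z_h^k$}
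        \State Freeze the reference of that cube and empty its regression
     \EndIf
     \State Observe $R_h^k$ and $X_{h+1}^k$, draw $G$, and compute $\tau_h^k$ from \eqref{eq:target}
     \State For each level $j$, add $(\varphi(Z_h^k),O_j)$ to the regression of the cube containing $Z_h^k$
     \State $S_h(y)\gets S_h(y)+\Xi_h^k$
     \If{$S_h(y)\ge\Gamma$} $c_h(y)\gets\max\{c_h(y)-\Delta_h^k,0\}$ and $S_h(y)\gets0$
     \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\caption{Reinforcement Learning with Adaptive Max-Plus Discretization (\AdaMP)}
\label{alg:main}
\end{algorithm}

\section{Main Results}
\label{sec:main}

We state upper bounds on the regret, then matching lower bounds, and then the consequence for learning a single good policy.

\subsection{Worst-Case Regret Guarantees}

\begin{theorem}
\label{thm:iid}
Suppose that \cref{ass:smooth} holds with $\beta\ge1$ and that the starting states are i.i.d. Then \AdaMP in the i.i.d.\ mode satisfies
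\[
\E R(K)\lesssim K^{\frac{d+\beta}{d+2\beta}}+K^{\frac d{d+2}} .
\]
\end{theorem}

\begin{theorem}
\label{thm:arb}
Suppose that \cref{ass:smooth} holds with $1\le\beta\le2$ and that the starting states are arbitrary. Then \AdaMP in the arbitrary mode satisfies
\[
\E R(K)\lesssim K^{\frac{d+\beta}{d+2\beta}} .
\]
In particular, every system with $\beta\ge2$ can be learned with regret $\tO(K^{(d+2)/(d+4)})$ under arbitrary starting states.
\end{theorem}

In both modes the algorithm stores $\tO(K^{1-1/p})$ numbers and performs $\tO(K^{2-1/p})$ operations in total; see \cref{app:implementation}.

\head{Comparison to Lipschitz Methods} At $\beta=1$ we recover the known exponent $(d+1)/(d+2)$. For every $\beta>1$ our exponent is strictly smaller than that of any algorithm in~\cite{song,sby19,cao,swjby,domingues,sby23} on its worst case. We pay for this with a stronger assumption on the model and a longer running time than $Q$-learning. The hidden factor is polynomial in the Lipschitz constant $L$ of the value functions, and hence polynomial in $H$ when $L_T=1$. We have not optimized it.

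\head{Comparison to Smooth-MDP Methods} The results of~\cite{maran1,maran2,hu} require smooth backups, and their exponents approach $1/2$ as the smoothness grows. Ours require no regularity of the noise. For $d\ge3$ our exponent stops improving at $\beta=2d/(d-2)$, and the next theorem shows that it must.

\subsection{Lower Bounds}

\begin{theorem}
\label{thm:lower}
Let $\beta\ge1$ and $H\ge\lceil d_\S/d_\A\rceil+2$. There are constants $c,M_0>0$, depending only on $d$ and $\beta$, with the following property. For every $K$ and every algorithm, there are two systems that satisfy \cref{ass:smooth} with $M=M_0$ and $L_T=1$, start from the state $0$, and satisfy
\[
\text{(a)}\quad\E R(K)\ge c\,K^{\frac d{d+2}},\qquad\qquad\text{(b)}\quad\E R(K)\ge c\,K^{\frac{d+\beta}{d+2\beta}},
\]
respectively. In (a), every map $F_h(\cdot,\xi)$ is affine and the rewards are deterministic polynomials of degree at most two on $\Z$. The algorithm may know everything about this system except the law of the noise at one step.
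\end{theorem}

Part (b) is the usual bandit bound~\cite{kleinberg,lws}, and part (a) is new. Together they show that \cref{thm:iid} is optimal in $K$ for all $\beta\ge1$, and that \cref{thm:arb} is optimal for all $\beta\le2$, up to logarithmic factors.

\subsection{Policy-Identification Guarantees}

\begin{theorem}
\label{thm:pac}
In the setting of \cref{thm:iid}, let $\hat\pi$ be drawn uniformly from $\pi^1,\dots,\pi^K$, and let $X$ be a fresh starting state. Then $\E[V_1^\star(X)-V_1^{\hat\pi}(X)]\lesssim K^{-1/p}$.

Conversely, take $H$, $M$ and $L_T$ as in \cref{thm:lower}. Any procedure that makes $K$ adaptive calls to a simulator, at steps and state-action pairs of its choice, returns on some system a policy with expected suboptimality at least $cK^{-1/p}$.
\end{theorem}

The first statement is \cref{thm:iid} divided by $K$. The second is proved with \cref{thm:lower} in \cref{sec:lower}. Hence a simulator does not improve the exponent.

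\section{Proof Sketch}
\label{sec:sketch}

The upper bounds have three components, which we describe in turn.

\subsection{Concentration and Clean Events (\cref{sec:clean})}

The backup of a maximum of caps is again nearly a maximum of caps. So it suffices to keep each cap high enough to touch the backup \emph{somewhere}. This weak requirement is what makes the test valid. The points of a run may be far apart, and the backup need not be constant or linear on them. If their targets lie below the lowered cap on average, then the backup lies below it at one of them, and lowering is safe.

The test has a threshold of size $\tO(1)$ because the targets have small variance. Smoothing the reference at scale $\sqrt\eps$ changes it by $\tO(\sqrt\eps)$, and the mean of the smoothed part is supplied by the regressions.

\subsection{Regret Decomposition (\cref{sec:decomp})}

The gap between the optimistic value and the value of the policy is a sum of counter increments, regression errors, step sizes and variance penalties. The last two are small multiples of the error of an earlier estimate, so they can be absorbed. For the step sizes this rests on one inequality. By \eqref{eq:estimates} and \eqref{eq:active},
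\begin{equation}
\label{eq:key}
c_h^{k_0}(y_h^k)-c_h^k(y_h^k)\le\Vb_h^{k_0}(X_h^k)-\Vb_h^k(X_h^k).
\end{equation}
A cap may end up far above the height that $Q^\star_h$ would assign to it. Yet whenever it is selected, its total drop is at most the drop of the value estimate at the current state. This allows the step sizes to grow geometrically.

\subsection{Bounds on Counts and Sums of Bonus Terms (\cref{sec:counts})}

With geometric step sizes each cap has $\tO(1)$ runs, and each run costs $\tO(1)$. So the caps cost $\tO(N)$ in total. Regression level $j$ costs $\sigma_j\sqrt{N_jK}$. Finer levels have more cubes but less noise, and the two extreme levels dominate. The coarsest level produces the exponent $2+d/\beta$. The finest level and the caps both produce $1+d/2$.

\section{Concentration Bounds, Optimism, and Clean Events}
\label{sec:clean}

Let $\F_h^k$ be generated by everything that happens up to and including the choice of $A_h^k$. Given the reference $W=W_h^k$, let $\mu_j(z)$ be the mean of $O_j$ when the pair $z$ is played. With $W_\eta(x)=\E W(x+\eta G)$, this is
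\[
\mu_{j_0}=\T_hW_{\eta_{j_0}},\qquad \mu_j=\T_hW_{\eta_j}-\T_hW_{\eta_{j-1}}\quad(j>j_0).
\]
Put $\mu_h^k=\sum_j\mu_j(Z_h^k)\in[-B,B]$ and $\bar U_h^k=\E[U_h^k\mid\F_h^k]$. Taking conditional expectations in \eqref{eq:split} gives
\begin{equation}
\label{eq:mean}
\T_h\Vb_{h+1}^k(Z_h^k)=\mu_h^k-\bar U_h^k .
\end{equation}

\subsection{Approximation of Bellman Backups}

The first lemma says that some cap fits under the backup and nearly touches it at any prescribed point.

\begin{lemma}
\label{lem:caps}
Let $f=\T_h\Vb_{h+1}^k$. For every $z_0\in\Z$ there is $y\in\Y_h$ such that
\[
f(z)+\omega_h(z-y)\ge f(z_0)+\omega_h(z_0-y)-\beps\qquad\text{for all }z\in\RR^d .
\]
\end{lemma}

\begin{proof}
Write $V=\Vb_{h+1}^k$. At any $x_0$, fix the cap and the action that attain $V(x_0)$. The gradient of that cap in the state gives a vector $q(x_0)$, measurable in $x_0$, with $|q(x_0)|\le L_{h+1}$ and
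\[
V(x)\ge V(x_0)+q(x_0)\cdot(x-x_0)-\tfrac{\Lambda_{h+1}}2|x-x_0|^2\qquad\text{for all }x .
\]
For $h=H$ this holds with $q=0$. Apply it with $x_0=F_h(z_0,\xi)$ and $x=F_h(z,\xi)$, and put $v=z-z_0$. Considering separately $|v|\le\eps^{1/\beta}$ and $|v|>\eps^{1/\beta}$ shows that $|v|^{\min\{\beta,2\}}\le\eps+\lambda|v|^2$. Using \eqref{eq:taylor} for $F_h$ and $r_h$ and averaging over $\xi$, we obtain a vector $g$ with $|g|\le M+L_TL_{h+1}=L_h$ such that
\begin{align*}
f(z)&\ge f(z_0)+g\cdot v-M(1+L_{h+1})(\eps+\lambda|v|^2)-\tfrac12L_T^2\Lambda_{h+1}|v|^2\\
&\ge f(z_0)+g\cdot v-\tfrac12(\Lambda_h-\lambda)|v|^2-ML\eps .
\end{align*}
The point $z_0+g/\Lambda_h$ lies in $[-2,2]^d$. Choose a nearest $y\in\Y_h$ and let $g'=\Lambda_h(y-z_0)$. Then $|g'-g|\le\sqrt{\lambda\eps}$, so $(g'-g)\cdot v\le\frac\eps2+\frac\lambda2|v|^2$. Therefore, for all $z\in\RR^d$,
\[
f(z)\ge f(z_0)+g'\cdot v-\tfrac{\Lambda_h}2|v|^2-\beps=t-\tfrac{\Lambda_h}2|z-y|^2,\qquad t:=f(z_0)+\tfrac{\Lambda_h}2|z_0-y|^2-\beps .
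\]
The function $f$ is $L_h$-Lipschitz. Hence for every $w$,
\[
f(z)\ge f(y+w)-L_h|z-y-w|\ge t-\tfrac{\Lambda_h}2|w|^2-L_h|z-y-w| .
\]
Optimizing over $w$ and using \eqref{eq:huber} gives $f(z)+\omega_h(z-y)\ge t$. Finally, $\frac{\Lambda_h}2|z_0-y|^2\ge\omega_h(z_0-y)$.
\end{proof}

The second lemma says that the smoothed parts of the backup are locally polynomial. Its proof is in \cref{app:technical}.

\begin{lemma}
\label{lem:poly}
Let $W$ be $L$-Lipschitz. On each cube of level $j$ there is a polynomial of degree at most $\lceil\beta\rceil m$ that is uniformly within $2C_0L\eps$ of $\mu_j$.
\end{lemma}

\subsection{Concentration of the Targets}

A standard analysis of ridge regression, also in \cref{app:technical}, turns \cref{lem:poly} into confidence intervals.

\begin{lemma}
\label{lem:ridge}
With probability at least $1-H(J+1)Ke^{-\iota}$, we have $|\hat\mu_j-\mu_j(Z_h^k)|\le b_j$ for all $k$, $h$ and $j$.
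\end{lemma}

\begin{lemma}
\label{lem:clean}
There is an event $\Cl$ of probability at least $1-1/K$ on which the following hold.
\begin{enumerate}
\item[(i)] For all $k$ and $h$, $\ 0\le\bar\mu_h^k-\mu_h^k\le2\sum_jb_j$.
\item[(ii)] For every run $I$ at step $h$, $\ \sum_{k\in I}\tau_h^k\ge\sum_{k\in I}\big(\T_h\Vb_{h+1}^k(Z_h^k)+\beps\big)-\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds on the event of \cref{lem:ridge}, because $\mu_h^k\in[-B,B]$.

For (ii), fix $h$ and an episode $k'$. Let $\chi_k$ indicate that episode $k$ belongs to a step-$h$ run whose first episode is $k'$. This indicator is $\F_h^k$-measurable. Since $|\theta U_h^k|\le1/2$ and $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
\[
\E\Big[\exp\big(\theta(U_h^k-\theta(U_h^k)^2-\bar U_h^k)\big)\,\Big|\,\F_h^k\Big]\le(1+\theta\bar U_h^k)e^{-\theta\bar U_h^k}\le1 .
\]
So the exponential of $\theta$ times the partial sums of $\chi_k(U_h^k-\theta(U_h^k)^2-\bar U_h^k)$ is a nonnegative supermartingale. By the maximal inequality, these partial sums ever exceed $\Gamma$ with probability at most $e^{-\theta\Gamma}=e^{-\iota}$. Take a union bound over the $HK$ pairs $(h,k')$. If no sum exceeds $\Gamma$, then (ii) follows from \eqref{eq:target}, \eqref{eq:mean} and (i). The total failure probability is at most $H(J+2)Ke^{-\iota}=1/K$.
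\end{proof}

Every random variable attached to a single step, other than $\hat\mu_j$ and $b_j$, is bounded by $\tO(1)$ on all sample paths. An inequality between such variables that holds on $\Cl$ therefore holds in expectation up to an error $\tO(1/K)$. We use this repeatedly, together with $1/K\le\eps$.

\subsection{Optimism Principle}

\begin{lemma}
\label{lem:optimism}
On $\Cl$, for all $k$ and $h$,
\[
\Qb_h^k\ge\T_h\Vb_{h+1}^k\ \text{ on }\Z,\qquad\qquad\Vb_h^k\ge V_h^\star\ \text{ on }\S .
\]
Moreover, whenever a test fires we have $c_h^k(y_h^k)-\Delta_h^k>0$, so the height drops by the full step size.
\end{lemma}

\begin{proof}
Define
\[
\underline c_h^k(y)=\beps+\min_{z\in\Z}\big\{\T_h\Vb_{h+1}^k(z)+\omega_h(z-y)\big\},
\]
which is nonincreasing in $k$. We show by induction on $k$ that $c_h^k\ge\underline c_h^k$. For $k=1$ this follows from \eqref{eq:range} and $\beps\le1$.

Suppose that the test of the cap $y$ fires in episode $k$, ending a run $I$ with height $c$ and step size $\Delta$. By \eqref{eq:active} and \eqref{eq:increment},
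\[
\sum_{t\in I}\big(c-\omega_h(Z_h^t-y)-\Delta-\tau_h^t\big)\ge\Gamma .
\]
Adding the inequality of \cref{lem:clean}(ii) gives
\[
\sum_{t\in I}\big(c-\Delta-\omega_h(Z_h^t-y)-\T_h\Vb_{h+1}^t(Z_h^t)-\beps\big)\ge0 .
\]
At least one term is nonnegative. For that $t$ we get
\begin{equation}
\label{eq:safe}
c-\Delta\ge\underline c_h^t(y)\ge\underline c_h^{k+1}(y).
\end{equation}
The other heights do not change, so the induction is complete.

Now let $z_0\in\Z$ and take $y$ from \cref{lem:caps}. Then
\[
\Qb_h^k(z_0)\ge\underline c_h^k(y)-\omega_h(z_0-y)\ge\T_h\Vb_{h+1}^k(z_0).
\]
Backward induction on $h$ gives $\Vb_h^k\ge V_h^\star\ge0$ on $\S$. In turn $\underline c_h^t\ge\beps>0$, and the last claim follows from \eqref{eq:safe}.
\end{proof}

\section{Regret Decomposition}
\label{sec:decomp}

For $k'\le k$, we compare the estimate of episode $k'$ with the policy of episode $k$:
\[
\Phi(k',k)=\E\big[\Vb_1^{k'}(X_1^k)-V_1^{\pi^k}(X_1^k)\big].
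\]
By optimism,
\begin{equation}
\label{eq:regret}
\E R(K)\le\sum_{k=1}^K\Phi(k,k)+\tO(1).
\end{equation}
Both $\Vb^{k'}$ and $\pi^k$ are fixed before episode $k$ starts. Telescoping along that episode gives, for $1\le h\le H+1$,
\begin{equation}
\label{eq:telescope}
\Phi(k',k)=\sum_{i<h}\E\big[\Vb_i^{k'}(X_i^k)-\T_i\Vb_{i+1}^{k'}(Z_i^k)\big]+\E\big[\Vb_h^{k'}(X_h^k)-V_h^{\pi^k}(X_h^k)\big].
\end{equation}
We draw two consequences. The first is that $\Phi$ controls the estimation error at every step.

\begin{lemma}
\label{lem:transfer}
For $k'\le k$ and $h\le H+1$, we have $\E\big|(\Vb_h^{k'}-V_h^\star)(X_h^k)\big|\le\Phi(k',k)+\tO(1/K)$. In particular $\Phi(k',k)\ge-\tO(1/K)$.
\end{lemma}

\begin{proof}
On $\Cl$, \cref{lem:optimism} gives $\Vb_i^{k'}(X_i^k)\ge\Qb_i^{k'}(Z_i^k)\ge\T_i\Vb_{i+1}^{k'}(Z_i^k)$. It also gives $\Vb_h^{k'}-V_h^{\pi^k}\ge\Vb_h^{k'}-V_h^\star\ge0$ on $\S$. Substitute these into \eqref{eq:telescope}.
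\end{proof}

The second is an exact expression for $\Phi(k,k)$ in terms of the quantities that the algorithm tracks.

\begin{lemma}
\label{lem:decomp}
For every $k$,
\[
\Phi(k,k)=\sum_{h=1}^H\E\Big[\Xi_h^k+(\bar\mu_h^k-\mu_h^k)+\Delta_h^k+\theta(U_h^k)^2+\beps\Big].
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:telescope} with $k'=k$ and $h=H+1$. By \eqref{eq:increment}, $\Vb_h^k(X_h^k)=\Xi_h^k+\Delta_h^k+\tau_h^k$. By \eqref{eq:target} and \eqref{eq:mean},
\[
\E\big[\tau_h^k-\T_h\Vb_{h+1}^k(Z_h^k)\big]=\E\big[\bar\mu_h^k-\mu_h^k+\theta(U_h^k)^2+\beps\big].\qedhere
\]
\end{proof}

\section{Bounds on Counts and Sums of Bonus Terms}
\label{sec:counts}

In this section $I$ denotes a phase in the i.i.d.\ mode, and $I=[K]$ in the arbitrary mode.

\begin{lemma}
\label{lem:runs}
On $\Cl$, for every $h$ we have $\sum_{k\in I}\Xi_h^k\lesssim K\eps$.
\end{lemma}

\begin{proof}
The set $I$ is a disjoint union of runs. The sum of $\Xi_h^k$ over a run is the last value of its counter, which is at most $\Gamma+5B\lesssim1$. It remains to count the runs. Each cap has at most one run in $I$ that does not end with a firing. By \cref{lem:optimism}, each firing lowers the height by the full step size, and heights lie in $[0,B]$.

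In the i.i.d.\ mode, \eqref{eq:step} shows that each firing multiplies the step size of the cap by $1+\theta$. So the $n$-th firing of a cap in a phase has step size $(1+\theta)^{n-1}\eps\le B$, which forces $n\lesssim1$. There are $\tO(N)$ runs in total, and $N\le K\eps$ by \eqref{eq:budget}.

In the arbitrary mode each cap fires at most $B/\eps$ times. There are $\tO(N/\eps)$ runs in total, and $N/\eps=K\eps$ by \eqref{eq:budget} because $\beta\le2$.
\end{proof}

\begin{lemma}
\label{lem:bonus}
On every sample path and for every $h$, the sum of the bonuses $b_j$ over all episodes and levels is $\tO(K\eps)$.
\end{lemma}

\begin{proof}
Consider a level-$j$ regression that receives $n$ samples before it is emptied. We have $|\varphi|\le1$ (see \cref{app:technical}). The elliptical potential lemma~\cite[Lemma 11]{aps} then bounds the sum of $\|\varphi\|_{\Sigma^{-1}}^2$ over these samples by $2D\log(1+n)$. By \eqref{eq:ridge} and Cauchy--Schwarz, their bonuses sum to $\tO(n\eps+\sigma_j\sqrt n)$.

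Each cube is emptied $O(\log K)$ times. Applying Cauchy--Schwarz again, level $j$ contributes $\tO(K\eps+\sigma_j\sqrt{N_jK})$. It suffices to show that $\sigma_j^2N_j\lesssim K\eps^2$.

In the i.i.d.\ mode $\sigma_j=\eta_j\in[\sqrt\eps/2,1]$. Since $d\ge2$,
\[
\sigma_j^2N_j\le3^d\max\{\eta_j^{2-d},\eps^{-d/\beta}\}\le6^d\max\{\eps^{1-d/2},\eps^{-d/\beta}\}=6^dK\eps^2 .
\]
In the arbitrary mode $\sigma_J=1$ and $N_J\le6^dN=6^dK\eps^2$.
\end{proof}

\begin{corollary}
\label{cor:master}
Let $Y_h^k=(W_h^k-\Vb_{h+1}^k)(X_{h+1}^k)$, which lies in $[0,3H]$. Then
\[
\sum_{k\in I}\Phi(k,k)\le\sum_{k\in I}\sum_{h=1}^H\E\big[\Delta_h^k+2\theta(Y_h^k)^2\big]+\tO(K\eps).
\]
\end{corollary}

\begin{proof}
Sum \cref{lem:decomp} over $k\in I$. Bound the increments by \cref{lem:runs}, and the regression errors by \cref{lem:clean}(i) and \cref{lem:bonus}. Finally $|U_h^k-Y_h^k|\le B\eta_J\le B\sqrt\eps$, so $(U_h^k)^2\le2(Y_h^k)^2+2B^2\eps$.
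\end{proof}

\Cref{app:derivation} absorbs the two remaining terms and so completes the proofs of \cref{thm:iid,thm:arb}.

\section{Lower Bound Constructions}
\label{sec:lower}

All our hard systems start from the state $0$ and have the same first $h_*-1=\lceil d_\S/d_\A\rceil$ steps. In these steps the reward is zero, and the next state consists of the first $d_\S$ coordinates of the vector $(a,x)$. This map is linear and $1$-Lipschitz, and it lets the agent reach any state. Hence the agent chooses the pair $Z_{h_*}\in\Z$ freely. Dynamics and rewards that we do not specify are zero. We use the following standard testing argument.

\begin{lemma}
\label{lem:testing}
Let systems $0,1,\dots,n$ differ only at step $h_*$, where playing $z$ in system $i$ gives an observation with law $P_i(z)$. Suppose that there are disjoint sets $E_1,\dots,E_n$ and numbers $\gamma,\kappa>0$ such that
\begin{enumerate}
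\item[(i)] in system $i\ge1$, $\ Q_{h_*}^\star(z)\le\max_{\Z}Q_{h_*}^\star-\gamma$ for all $z\in\Z\setminus E_i$;
\item[(ii)] $\sum_{i=1}^n\KL(P_0(z)\,\|\,P_i(z))\le\kappa$ for all $z\in\Z$.
\end{enumerate}
If $n\ge4$ and $K\kappa\le n/8$, then every algorithm has expected regret at least $K\gamma/2$ on one of the systems. Likewise, every procedure with $K$ simulator calls returns, on one of the systems, a policy with expected suboptimality at least $\gamma/2$.
\end{lemma}

\begin{proof}
For regret, let $\chi_i$ be the fraction of episodes with $Z_{h_*}\in E_i$. For a simulator, let $\chi_i$ be the probability that the returned policy plays $Z_{h_*}\in E_i$. In both cases $\chi_i\in[0,1]$ is a function of the transcript, and $\sum_i\chi_i\le1$. Let $\mathbb P_i$ be the law of the transcript in system $i$. The chain rule and (ii) give $\sum_i\KL(\mathbb P_0\|\mathbb P_i)\le K\kappa$. By Pinsker's and Jensen's inequalities,
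\[
\frac1n\sum_{i=1}^n\E_i\chi_i\le\frac1n+\sqrt{\frac{K\kappa}{2n}}\le\frac12 .
\]
So some $i$ has $\E_i[1-\chi_i]\ge1/2$, and (i) gives the claim.
\end{proof}

In the rest of this section, $C$ and $c$ denote positive constants that depend only on $d$ and $\beta$.

\subsection{Affine Dynamics with Multiplicative Noise}

The idea is that a kink in the next value function, averaged over random hyperplanes, can produce a bump of width $\rho$ and height $\rho^2$ at any location. We then hide the bump behind additional noise concentrated near the kink.

\head{The System} Fix a smooth rotation-invariant probability density on $\RR^d$, supported in the ball of radius $1/(4\sqrt d)$. Let $w$ have this density and let $s=\E w_1^2$. The density $\nu$ of $w_1$ is smooth and compactly supported. For $u\ne0$, the variable $w\cdot u$ has density $\nu(\cdot/|u|)/|u|$. Also $|w\cdot z|\le1/4$ on $\Z$.

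At step $h_*$ the noise is a pair $\xi=(\xi',\xi_0)\in\RR^d\times\RR$, and
\[
F_{h_*}(z,\xi)=(\xi'\cdot z+\xi_0,\,0,\dots,0),\qquad r_{h_*}(z)=\tfrac12-\tfrac s8|z|^2,\qquad r_{h_*+1}(x,a)=\tfrac12+\tfrac14x_1a_1 .
\]
The rewards are deterministic. We extend them beyond $\Z$ by multiplying their quadratic parts by a fixed smooth cutoff. Writing $X=\xi'\cdot z+\xi_0$, we have
\begin{equation}
\label{eq:qlower}
Q_{h_*}^\star(z)=1-\tfrac s8|z|^2+\tfrac14\E|X| .
\end{equation}

\head{The Noise} Choose a smooth even function $\zeta$ supported in $[-1,1]$ such that $\psi=\zeta^{(2d)}$ satisfies $\psi(0)>0$ and $|\psi''|\le1$. A small multiple of $t^{2d}$ times a cutoff will do. Let $0<\rho\le1/4$, and let $z_1,\dots,z_n\in\Z$ be points to be chosen below. In system $i$ the noise is an equal mixture of two components.
\begin{itemize}
\item \emph{Mask.} Here $\xi'=0$, and $\xi_0$ has density proportional to $\rho/(\rho^2+t^2)$ on $[-1,1]$.
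\item \emph{Signal.} Here $\xi'=w$. Given $w$, the variable $\xi_0$ has density
\[
t\mapsto1+\psi''\big((t+w\cdot z_i)/\rho\big)\qquad\text{on }[-\tfrac12,\tfrac12].
\]
In system $0$ it is uniform on this interval.
\end{itemize}
The perturbation is supported in $[-\frac12,\frac12]$, is bounded by $1$ and integrates to zero, so this is a probability density. In all cases $|X|\le1$, and \cref{ass:smooth} holds with $L_T=1$ and a constant $M_0$.

Let $f_i(\cdot\mid z)$ be the density of $X$ in system $i$, and put $u=(z-z_i)/\rho$. Then
\begin{equation}
\label{eq:densities}
f_i(x\mid z)-f_0(x\mid z)=\tfrac12\,g(u,x/\rho),\qquad g(u,t):=\E\,\psi''(t-w\cdot u).
\end{equation}
The normalizing constant of the mask is at most $\pi$, so
\begin{equation}
\label{eq:mask}
f_i(x\mid z)\ge\frac{\rho}{8(\rho^2+x^2)}\qquad\text{for }|x|\le1 .
\end{equation}

\head{The Values} If $\xi_0$ is uniform on $[-\frac12,\frac12]$ and $|t|\le\frac12$, then $\E|\xi_0+t|=\frac14+t^2$. So in system $0$, $\E|X|$ equals a constant plus $\frac s2|z|^2$. By \eqref{eq:qlower}, $Q_{h_*}^\star$ is then a constant $q_0$.

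For smooth compactly supported $\phi$ we have $\int|t|\phi''(t)\,dt=2\phi(0)$. Together with \eqref{eq:densities}, this shows that in system $i$
\[
Q_{h_*}^\star(z)=q_0+\frac{\rho^2}8\int|t|\,g(u,t)\,dt=q_0+\frac{\rho^2}4\,\E\psi(w\cdot u).
\]
At $u=0$ the last expectation is $\psi(0)$. For $u\neq0$ it is at most $\|\psi\|_1\|\nu\|_\infty/|u|$. Fix a constant $u_0\ge1$ such that this bound is at most $\psi(0)/2$ for $|u|\ge u_0$.

Let $z_1,\dots,z_n$ be the points of $\Z\cap2u_0\rho\,\mathbb Z^d$, so that $n\ge(2u_0\rho)^{-d}$. Let $E_i$ be the open ball of radius $u_0\rho$ around $z_i$. These balls are disjoint, and condition (i) of \cref{lem:testing} holds with $\gamma=\psi(0)\rho^2/8$.

\head{The Information} The function $g(u,t)$ is bounded by $1$ and vanishes for $|t|>1+|u|$. Since $\psi''=\zeta^{(2d+2)}$, we may integrate by parts $2d+2$ times against the density of $w\cdot u$. This gives $|g(u,t)|\le C|u|^{-2d-3}$. Hence $|g(u,t)|\le C(1+|u|)^{-2d-3}$ for all $u$ and $t$.

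The KL divergence is at most the $\chi^2$ divergence. Using \eqref{eq:densities} and \eqref{eq:mask} and substituting $x=\rho t$,
\[
\KL(P_0(z)\,\|\,P_i(z))\le\int_{-1}^1\frac{(f_0-f_i)^2}{f_i}\,dx\le2\rho^2\int g(u,t)^2(1+t^2)\,dt\le\frac{C\rho^2}{(1+|u|)^{d+1}} .
\]
The points $z_i/\rho$ lie on a lattice of spacing at least $2$. Summing over $i$, condition (ii) holds with $\kappa=C\rho^2$.

\begin{proof}[Proof of \cref{thm:lower}(a)]
Take $\rho=cK^{-1/(d+2)}$ with $c$ small. Then $n\ge4$ and $K\kappa/n\le CK\rho^{d+2}\le1/8$. \Cref{lem:testing} gives regret at least $K\gamma/2$, which is a constant times $K^{d/(d+2)}$.
\end{proof}

\subsection{Smooth Rewards}

\begin{proof}[Proof of \cref{thm:lower}(b) and of the lower bound in \cref{thm:pac}]
Let $\phi:\RR^d\to[0,\frac14]$ be smooth and supported in the open unit ball, with $\phi(0)=\frac14$. Let $z_1,\dots,z_n$ be the points of $\Z\cap2\rho\,\mathbb Z^d$, and let $E_i$ be the open ball of radius $\rho$ around $z_i$.

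At step $h_*$ the reward is Bernoulli. Its mean is $\frac12$ in system $0$, and $\frac12+\rho^\beta\phi((z-z_i)/\rho)$ in system $i$. These means are $(\beta,M_0)$-smooth for a constant $M_0$, uniformly in $\rho\le1$. The conditions of \cref{lem:testing} hold with $\gamma=\rho^\beta/4$ and $\kappa=C\rho^{2\beta}$. Taking $\rho=cK^{-1/(d+2\beta)}$ proves (b).

In the two constructions $\gamma$ has order $K^{-2/(d+2)}$ and $K^{-\beta/(d+2\beta)}$ respectively. The larger of these is $K^{-1/p}$. The simulator statement of \cref{lem:testing} now gives the lower bound in \cref{thm:pac}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have found the minimax regret exponent for smooth stochastic systems with general noise. Up to a critical order, smoothness helps exactly as much as it does for bandits, even though the value functions have kinks. Beyond that order it does not help at all, and affine systems are already as hard as any. The optimal rate is attained by an optimistic algorithm that stores only the heights of finitely many caps and a collection of local regressions.

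One case remains open. For $\beta>2$ and adversarial starting states, the minimax regret lies between $K^{1-1/p}$ and $K^{(d+2)/(d+4)}$, up to logarithmic factors. Our analysis uses i.i.d.\ starting states only to show that the estimate from one phase remains accurate at the start of episodes in the next. It would also be useful to find the best dependence on $H$ and $d$, and to treat piecewise smooth systems such as the ambulance problem of~\cite{swjby}.

\appendix

\section{Table of Notation}

\begin{center}\small
\begin{tabular}{l|l}
\textbf{Symbol}&\textbf{Meaning}\\\hline
$F_h,\ \xi_h,\ r_h,\ \T_h$&System equation, noise, mean reward, Bellman backup\\
$\beta,\ M,\ L_T$&Order of smoothness, its constant, Lipschitz constant of the dynamics\\
$L_h,\ L,\ \Lambda_h$&Lipschitz constants of the values, and curvature of the caps\\\hline
$p,\ \eps,\ \beps,\ N$&Exponent, target accuracy, approximation slack, order of the number of caps\\
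$\omega_h,\ \Y_h,\ c_h^k(y),\ y_h^k$&Shape, centers and heights of the caps, and the selected cap\\
$W_h^k,\ k_0$&Reference value function, and the episode at which it was frozen\\
$\eta_j,\ \sigma_j,\ N_j$&Scale, response size and number of cubes of level $j$\\
$O_j,\ \hat\mu_j,\ b_j$&Response, regression estimate and bonus of level $j$\\
$U_h^k,\ \tau_h^k$&Part of the backup left after the control variate, and the target\\
$\Delta_h^k,\ \Xi_h^k,\ \Gamma$&Step size, counter increment, test threshold\\\hline
$\Cl,\ \Phi(k',k)$&Clean event, and gap between estimate $k'$ and policy $k$\\\hline
\end{tabular}
\end{center}

\section{Implementation and Running Time}
\label{app:implementation}

We count arithmetic operations on real numbers and uniform random draws. No optimization oracle is needed.

\head{Storage Requirements} There are $\tO(N)$ heights and counters. There are $\tO(N)$ cubes, since $N_j\le6^dN$, and each regression keeps a $D\times D$ matrix, a vector and a count. In the i.i.d.\ mode the references are one extra copy of the heights. In the arbitrary mode we record, for each cap, the episodes in which its height changed. There are at most $B/\eps+1$ of these per cap, and a reference is then just an episode number. By \eqref{eq:budget}, the total is $\tO(K\eps)$ in both modes.

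\head{Run-Time} Selecting a cap, or evaluating $\Vb_h^k$ or a reference at one point, takes one pass over $\Y_h$. In the arbitrary mode, past heights are found by binary search. Each step makes $O(J+1)$ such passes and $J+1$ regression updates at most. The total is $\tO(KN)\le\tO(K^2\eps)$.

\section{Regret Derivation}
\label{app:derivation}

By \eqref{eq:regret}, both theorems follow once we show that $\sum_k\Phi(k,k)\lesssim K\eps$. Indeed,
\[
K\eps=K^{1-1/p}=\max\big\{K^{\frac{d+\beta}{d+2\beta}},\,K^{\frac d{d+2}}\big\},
\]
and the first entry is the larger one when $\beta\le2$.

\begin{proof}[Proof of \cref{thm:iid}]
Let $\mathcal E_i=\max\{0,\sum_{k\in I_i}\Phi(k,k)\}$. We have $\mathcal E_0\le2H$. Fix $i\ge1$, let $k_0=2^i$, and let $k\in I_i$.

\emph{Step sizes and penalties.} On $\Cl$, inequality \eqref{eq:key} and optimism give
\[
\Delta_h^k\le\eps+\theta\,(\Vb_h^{k_0}-V_h^\star)(X_h^k),\qquad
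(Y_h^k)^2\le3H\,(\Vb_{h+1}^{k_0}-V_{h+1}^\star)(X_{h+1}^k).
\]
By \cref{lem:transfer}, both estimation errors have expectation at most $\Phi(k_0,k)+\tO(1/K)$. Since $H(1+6H)\theta\le1/5$, \cref{cor:master} yields
\begin{equation}
\label{eq:rec}
\sum_{k\in I_i}\Phi(k,k)\le\frac15\sum_{k\in I_i}\Phi(k_0,k)+\tO(K\eps).
\end{equation}

\emph{Accuracy of the reference.} Let $X$ be a fresh starting state, and put
\[
o_k=\E\Vb_1^k(X),\qquad v_k=\E V_1^{\pi^k}(X),\qquad v^\star=\E V_1^\star(X).
\]
Because the starting states are i.i.d., $\Phi(k',k)=o_{k'}-v_k$. The sequence $o_k$ is nonincreasing, and $v_k\le v^\star\le o_k+\tO(1/K)$. For each $k'\in I_{i-1}$ we thus have $o_{k_0}-v^\star\le\Phi(k',k')$. Averaging over $k'$ gives $o_{k_0}-v^\star\le2^{-(i-1)}\mathcal E_{i-1}$. Since $|I_i|\le2^i$,
\[
\sum_{k\in I_i}\Phi(k_0,k)=|I_i|\,(o_{k_0}-v^\star)+\sum_{k\in I_i}(v^\star-v_k)\le2\mathcal E_{i-1}+\mathcal E_i+\tO(1).
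\]

\emph{Combining terms.} Substituting into \eqref{eq:rec} gives $\mathcal E_i\le\frac25\mathcal E_{i-1}+\frac15\mathcal E_i+\tO(K\eps)$. That is, $\mathcal E_i\le\frac12\mathcal E_{i-1}+\tO(K\eps)$. Hence $\mathcal E_i\lesssim K\eps$ uniformly in $i$, and there are $O(\log K)$ phases.
\end{proof}

\begin{proof}[Proof of \cref{thm:arb}]
Let $\mathcal E=\max\{0,\sum_k\Phi(k,k)\}$. Now $\Delta_h^k=\eps$, so only the penalties $(Y_h^k)^2$ in \cref{cor:master} remain to be bounded. Fix $h$, and for $z\in\Z$ define
\[
e_k(z)=\E_\xi\Big[\big(\Vb_{h+1}^k-V_{h+1}^\star\big)^2\big(F_h(z,\xi)\big)\Big],
\]
where only the noise is averaged. The function $\Vb_{h+1}^k-V_{h+1}^\star$ is $2L$-Lipschitz, and a cube has diameter at most $\sqrt{d\eps}$. So for $z,z'$ in the same cube,
\[
e_k(z)\le2e_k(z')+8L^2M^2d\,\eps .
\]

Consider a visit $k$ in epoch $i\ge1$ of some cube, with reference frozen at $k_0$. Let $t$ be any of the $2^{i-1}$ visits in epoch $i-1$ of that cube. On $\Cl$ we have $V_{h+1}^\star\le\Vb_{h+1}^k\le\Vb_{h+1}^{k_0}\le\Vb_{h+1}^t$ on $\S$. Therefore
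\[
\E\big[(Y_h^k)^2\mid\F_h^k\big]\le e_{k_0}(Z_h^k)\le2e_{k_0}(Z_h^t)+\tO(\eps)\le2e_t(Z_h^t)+\tO(\eps).
\]
Average this over $t$ and sum it over the at most $2^i$ visits of epoch $i$. In epoch $0$ the reference is the current estimate, so $Y_h^k=0$. Summing over all epochs and cubes, we get on $\Cl$
\[
\sum_{k=1}^K\E\big[(Y_h^k)^2\mid\F_h^k\big]\le4\sum_{t=1}^Ke_t(Z_h^t)+\tO(K\eps).
\]

By \eqref{eq:range} we have $|\Vb_{h+1}^t-V_{h+1}^\star|\le2H$ on $\S$. So \cref{lem:transfer} gives
\[
\E\,e_t(Z_h^t)\le2H\,\E\big|(\Vb_{h+1}^t-V_{h+1}^\star)(X_{h+1}^t)\big|\le2H\,\Phi(t,t)+\tO(1/K).
\]
Thus $\sum_k\E(Y_h^k)^2\le8H\mathcal E+\tO(K\eps)$. \Cref{cor:master} now gives $\mathcal E\le16H^2\theta\,\mathcal E+\tO(K\eps)$. Since $16H^2\theta\le1/2$, we conclude that $\mathcal E\lesssim K\eps$.

The last sentence of the theorem follows by running the algorithm with $\beta=2$.
\end{proof}

\section{Proofs for Technical Results}
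\label{app:technical}

\begin{proof}[Proof of \cref{lem:poly}]
It suffices to approximate $\T_hW_\eta$ for $\eta\in[s_j,1]$, with error $C_0L\eps$ for the transition term and $C_0\eps$ for the reward term. Indeed, $\mu_j$ is either the reward plus one transition term, or the difference of two transition terms.

\emph{Derivatives of the smoothed reference.} Let $\mathcal M$ be the operator that averages a function over the cube $x+[-\eta,\eta]^{d_\S}$, so that $W_\eta=\mathcal M^mW$. For continuous $f$, the partial derivative $\partial_i\mathcal Mf$ is an average of differences of $f$ across opposite faces, divided by $2\eta$. Hence $\|\partial_i\mathcal MW\|_\infty\le L$, and $\|\partial_i\mathcal Mf\|_\infty\le\|f\|_\infty/\eta$ for bounded $f$. Derivatives commute with $\mathcal M$. So every partial derivative of $W_\eta$ of order $m$ is continuous and bounded by $L\eta^{1-m}$.

Let $\Pi$ be the Taylor polynomial of $W_\eta$ of degree $m-1$ at a point $x_0$. If $\|x-x_0\|_1\le C_0\eta$, then
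\begin{equation}
\label{eq:remainder}
|W_\eta(x)-\Pi(x)|\le L\eta\,\frac{C_0^m}{m!}\le L\Big(\frac{eC_0}m\Big)^m\le L2^{-m}\le L\eps .
\end{equation}

\emph{Composition with the dynamics.} Let $z_0$ be the center of the cube and fix $\xi$. Put $x_0=F_h(z_0,\xi)$, and let $P$ be the Taylor polynomial of $F_h(\cdot,\xi)$ at $z_0$ of degree $\lceil\beta\rceil-1$. For $z$ in the cube we have $|z-z_0|\le\sqrt d\,s_j$, and $s_j^\beta\le\min\{\eps,\eta\}$. By \eqref{eq:taylor},
\[
|F_h(z,\xi)-P(z)|\le Md^{\beta/2}\min\{\eps,\eta\},\qquad |F_h(z,\xi)-x_0|\le M\sqrt d\,\eta .
\]
It follows that $\|P(z)-x_0\|_1\le C_0\eta$. Since $W_\eta$ is $L$-Lipschitz, \eqref{eq:remainder} gives
\[
\big|W_\eta(F_h(z,\xi))-\Pi(P(z))\big|\le LMd^{\beta/2}\eps+L\eps\le C_0L\eps .
\]
The composition $\Pi\circ P$ is a polynomial of degree at most $\lceil\beta\rceil m$, whose coefficients are bounded measurable functions of $\xi$. Its expectation over $\xi$ is the required polynomial for the transition term. By \eqref{eq:taylor} again, $r_h$ is within $Md^{\beta/2}\eps\le C_0\eps$ of its Taylor polynomial at $z_0$.
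\end{proof}

\begin{proof}[Proof of \cref{lem:ridge}]
The normalized Legendre polynomial of degree $i$ is bounded by $\sqrt{2i+1}$, and $\sum_{i\le l}(2i+1)=(l+1)^2$. Hence $|\varphi(z)|\le1$ on the cube. By orthonormality, a polynomial in the span that is bounded by $t$ on the cube equals $\vartheta^\top\varphi$ with $|\vartheta|\le Dt$.

We have $|\mu_j|\le B\sigma_j$ and $\eps\le2\sigma_j$. So \cref{lem:poly} gives, on the cube,
\[
\mu_j(z)=\vartheta^\top\varphi(z)+\delta(z),\qquad|\delta(z)|\le2C_0L\eps,\qquad|\vartheta|\le(1+C_0)BD\sigma_j .
\]

Index a regression, between two emptyings, by its step $h$, its level $j$ and the episode of its first sample. There are at most $H(J+1)K$ indices. The cube and the reference, and hence $\mu_j$ and $\vartheta$, are determined before the first response is drawn. Write $z_s$ for the sampled pairs. The errors $\zeta_s=O_{j,s}-\mu_j(z_s)$ are then martingale differences. They are conditionally $B\sigma_j$-sub-Gaussian, because $|O_{j,s}|\le B\sigma_j$.

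We use the self-normalized inequality of Abbasi-Yadkori, P\'al and Szepesv\'ari~\cite[Theorem 1]{aps}. It states that for predictable vectors $\varphi_s$ and conditionally $\sigma$-sub-Gaussian errors $\zeta_s$, with probability at least $1-e^{-\iota}$ and simultaneously for all $n$,
\[
\Big\|\sum_{s\le n}\zeta_s\varphi_s\Big\|_{\Sigma^{-1}}^2\le\sigma^2(\log\det\Sigma+2\iota),\qquad\Sigma=I+\sum_{s\le n}\varphi_s\varphi_s^\top .
\]
Here $\log\det\Sigma\le D\log(1+K)\le D\iota$. At the current pair $z$, with $\varphi=\varphi(z)$,
\[
\hat\mu_j-\mu_j(z)=-\delta(z)+\varphi^\top\Sigma^{-1}\Big(-\vartheta+\sum_s\zeta_s\varphi_s+\sum_s\delta(z_s)\varphi_s\Big).
\]
Since $\Sigma\succeq I$ and $\Sigma\succeq\sum_s\varphi_s\varphi_s^\top$, we have
\[
\|\vartheta\|_{\Sigma^{-1}}\le|\vartheta|,\qquad\Big\|\sum_s\delta(z_s)\varphi_s\Big\|_{\Sigma^{-1}}\le2C_0L\eps\sqrt n .
\]
By Cauchy--Schwarz,
\[
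|\hat\mu_j-\mu_j(z)|\le2C_0L\eps+\Big((1+C_0)BD\sigma_j+B\sigma_j\sqrt{3D\iota}+2C_0L\eps\sqrt n\Big)\|\varphi\|_{\Sigma^{-1}} .
\]
This is at most $b_j$ when $C_1\ge2C_0+3$. A union bound over the indices completes the proof.
\end{proof}

\end{document}
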